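\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}

\title{The Minimax Hellinger Risk of Logistic Regression\\
With and Without Unlabeled Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to numerical constants and for every distribution of the
predictors, the minimax risk in squared Hellinger distance of logistic
regression with unrestricted coefficients. With $n\geq3$ labels the risk is of
order $r_n/n$, where $r_n$ is the expected rank of the labeled predictors. The
lower bound applies to estimators which know the distribution of the
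predictors, and the upper bound is attained by a supervised estimator without
tuning parameters. In this minimax sense, unlabeled data are worth at most a
constant factor, even when they lie on a curve. The result extends to canonical
generalized linear models whose natural parameter ranges over the real line,
with a lower bound constant depending on the family. The upper bound is robust
to misspecification and is free of the logarithm present in earlier bounds of
this generality. Finally, we exhibit distributions in dimension five on which
maximum likelihood, and the semi-supervised distributionally robust estimator
of Blanchet and Kang with an $\ell_q$ cost and any non-random radius, lose a
factor of order at least $\log n$. We do not give a polynomial-time algorithm
for our estimator.
\end{abstract}

\section{Introduction}

We study how much unlabeled data can reduce the error of logistic regression.
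We answer the question in a minimax sense, up to constants, separately for each
distribution of the predictors.

The question comes from Blanchet and Kang \cite{BK}. They approach
semi-supervised learning (SSL) through distributionally robust optimization
(DRO), allowing an adversary to move the labeled observations only to places
where predictors have been seen. Their reasoning is that predictors tend to lie
on a manifold of low dimension, which the unlabeled points trace out. They
argue heuristically, and observe in experiments, that their estimator improves
on regularized logistic regression. This leaves two matters undecided: whether
such an improvement requires unlabeled data, and which notion of dimension
governs the error.

Let us describe the setting. The labeled sample
$\cD_n=\{(X_i,Y_i)\}_{i=1}^n$ is i.i.d., the predictor $X\in\R^d$ has law $P$,
and $Y$ has law $Q_x$ given $X=x$. The model for $Q_x$ is
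$F^\beta_x=F_{\beta^Tx}$, $\beta\in\R^d$, where
\[
F_t(dy)=e^{ty-A(t)}\mu(dy),\qquad t\in\R,
\]
is a non-degenerate exponential family. The associated loss is
$l(x,y,\beta)=A(\beta^Tx)-y\beta^Tx$. Logistic regression has $Y\in\{0,1\}$,
$A(t)=\log(1+e^t)$ and success probability $p_\beta(x)=1/(1+e^{-\beta^Tx})$.
Poisson regression and Gaussian regression with known variance are other
examples. An intercept is included by making one coordinate of $X$ constant.

Given further predictors $X_{n+1},\ldots,X_N$, let $\mathcal X_N$ consist of
$\cD_n$ together with each unlabeled point under each of the two labels. The
SSL-DRO estimator of \cite{BK} for logistic regression solves
\begin{equation}\label{DRO}
\min_\beta\ \max\bigl\{E_{P'}[l(X,Y,\beta)]:\
P'(\mathcal X_N)=1,\ D_c(P',P_n)\leq\delta\bigr\},
\end{equation}
where $P_n$ is the empirical law of $\cD_n$ and $D_c$ is the optimal transport
cost associated with a ground cost $c$. To cover \eqref{DRO} and every other
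semi-supervised method at once, our lower bound allows the estimator to know
$P$ exactly.

We measure the error of an estimated conditional law $\hat Q$ by
\[
\cR(\hat Q,Q)=\int h^2(\hat Q_x,Q_x)\,P(dx),\qquad
h^2(F,F')=\tfrac12\int(\sqrt{dF}-\sqrt{dF'})^2 .
\]
The relevant dimension turns out to be
\[
r_n=E\,\mathrm{rank}(X_1,\ldots,X_n).
\]
Our main result, Theorem \ref{main} in Section \ref{S4}, implies that for all
$n\geq3$, all $d$ and all $P$,
\begin{equation}\label{summary}
c_0\,\frac{r_n}{n}\ \leq\ \inf_{\hat Q}\sup_{\beta\in\R^d}E\,\cR(\hat Q,F^\beta)
\ \leq\ \sup_{\beta\in\R^d}E\,\cR(\hat F,F^\beta)\ \leq\ C\,\frac{r_n}{n}.
\end{equation}
Here the labels follow $F^\beta$, the infimum is over estimators which know
$P$, and $\hat F$ is one supervised estimator, defined in Section \ref{S3}. The
constant $C$ is numerical and $c_0>0$ depends only on the exponential family.
We impose no moment, margin, curvature or conditioning assumption. In
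particular, a curve which spans $\R^d$ can be as difficult as a design of full
dimension, whereas a linear subspace is exploited without any unlabeled data.

The upper bound is the harder half of \eqref{summary}. It has to cover nearly
deterministic labels, very noisy labels, and designs which mix the two across
arbitrarily many scales. Theorem \ref{subopt} shows that it fails for maximum
likelihood, and for \eqref{DRO} with an $\ell_q$ cost and any non-random
radius. Its proof rests on a maximal inequality for truncated linear functions,
Proposition \ref{key}, which may be useful elsewhere.

A few remarks delimit these claims. First, \eqref{summary} concerns the worst
coefficient vector for a given $P$, although the lower bound also holds locally
around any vector with bounded scores. It does not exclude gains when $\beta$
is known to have small norm or to be tied to $P$, as under a cluster
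assumption. Second, for the logarithmic loss we bound the gain from unlabeled
data only by a multiple of $\log n$ (Section \ref{S5}). Third, $\hat F$ uses the
median of three linear scores, each obtained from a non-convex problem, and our
constants are large. It is a statistical benchmark, and we make no
computational claim for it.

\section{Alternative Analyses of Unlabeled Data and Logistic Regression}

We review the results closest to ours. Zhang and Oles \cite{ZO} observed that
unlabeled data do not change the Fisher information of a well-specified
conditional model. That argument is asymptotic in $n$ for fixed $d$, $P$ and
$\beta$, so it leaves room for large gains when labels are scarce. For
nonparametric problems on manifolds, unlabeled data may or may not help,
depending on the class of targets \cite{LW,Niyogi}.

The comparison of one supervised learner with the best learner which knows $P$,
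one marginal at a time, is due to Ben-David, Lu and P\'al \cite{BLP}. They
conjectured that, in classification, knowing $P$ saves only a constant factor
in labels, and proved it for some classes on the line. The conjecture fails for
general classes \cite{DSS,GPS}; see \cite{Gopfert} for further discussion.
Bounds which are tight for each log-concave marginal are known for noiseless
halfspaces \cite{BL}. Inequality \eqref{summary} is the analogue of the
conjecture for the Hellinger risk of logistic regression, with no restriction
on the marginal.

Sharp finite-sample results on supervised logistic regression assume a Gaussian
or otherwise regular design \cite{KvdG,CLM}. For general designs, the excess
logarithmic loss can be made of order $d\log(Bn)/n$ when the predictors lie in
the unit ball and $\|\beta\|\leq B$ \cite{Foster}, and of order $d\log n/n$
without such bounds \cite{QRZ}. The work closest to ours is that of Baraud and
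Chen \cite{BC}. They apply the $\rho$-estimators of \cite{BBS,BB} to regression
in exponential families, with arbitrary design and under misspecification. For
linear scores their Hellinger bound has order $(d/n)\log(en/d)$, $n\geq d$,
which is the best that we know of in this generality. Theorem \ref{main}
replaces it by $r_n/n$ and shows that no further improvement in order is
possible for any $P$. For well-specified linear regression, where least squares
is explicit, the minimax quadratic risk under a given design is studied in
\cite{Mourtada}.

Our proofs borrow several ideas. The criterion \eqref{game} below, and the
bound on its mean, come from $\rho$-estimation \cite{BB}. The passage from
in-sample to out-of-sample error adapts the majority-of-three argument of
\cite{AHLZ}. Proposition \ref{key} bounds an offset Rademacher complexity, a
notion from \cite{LRS}. Its proof combines Gaussian perturbation as in
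\cite{AC}, random sampling in the spirit of \cite{CS}, and a lemma on leverage
scores from \cite{Cohen}. The prior in our lower bound is built from a
regularized version of the scatter functional studied in \cite{KT}.

\section{Supervised Learning based on Truncated Loss Differences}\label{S3}

We first define the estimator, and then state the inequality which drives its
analysis.

\subsection{Defining the estimator:}

Let $\psi(z)=\tanh(z/4)$. For a block of $m$ labeled observations, put
\begin{equation}\label{game}
\Upsilon(\beta)=\sup_{\beta'\in\R^d}\ \sum_{i=1}^m
\psi\bigl(l(X_i,Y_i,\beta)-l(X_i,Y_i,\beta')\bigr).
\end{equation}
Like \eqref{DRO}, the minimization of $\Upsilon$ is a game. Here the adversary
proposes a competing coefficient vector, and each observation casts a vote of
size at most one. If $\psi$ were the identity, the solution would be the
maximum likelihood estimator. The function $\Upsilon$ is bounded and
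continuous. We let $\hat\beta$ be the first vector, in a fixed enumeration of
$\mathbb Q^d$, with $\Upsilon(\hat\beta)\leq\inf\Upsilon+1$.

Now take three disjoint blocks of size $m=\lfloor n/3\rfloor$ from $\cD_n$,
compute $\hat\beta_1,\hat\beta_2,\hat\beta_3$, and set
\begin{equation}\label{median}
\hat F_x=F_{\hat t(x)},\qquad
\hat t(x)=\mathrm{median}\bigl(\hat\beta_1^Tx,\hat\beta_2^Tx,\hat\beta_3^Tx\bigr).
\end{equation}
Truncation keeps a few surprising labels from distorting the fit on the sample.
The median corrects errors in regions which one block happened to miss.

\subsection{Controlling truncated linear functions:}

Write $\omega(t)=\min(1,t^2)$. We call $\phi:\R\to\R$ \emph{admissible} if
$|\phi(t)|\leq\min(1,|t|)$ for all $t$, and every set $\{t:\phi(t)>s\}$ is a
union of at most three intervals. For instance, $\omega$ is admissible.
Throughout, $\varepsilon_1,\varepsilon_2,\ldots$ are independent uniform signs.

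\begin{proposition}\label{key}
There is a numerical constant $C$ such that, for any vectors $x_1,\ldots,x_m$
of rank $r$, any admissible $\phi_1,\ldots,\phi_m$ and any $\lambda\in(0,1]$,
\[
E\sup_{v}\ \sum_{i=1}^m\bigl\{\varepsilon_i\phi_i(v^Tx_i)
-\lambda\,\omega(v^Tx_i)\bigr\}\ \leq\ \frac{Cr}{\lambda}.
\]
\end{proposition}

A bound which uses only the Vapnik--Chervonenkis (VC) dimension carries an
additional logarithm, since a VC class may contain many small bumps with
disjoint supports. Without truncation one avoids the logarithm by noting that
$\{v:\sum_i(v^Tx_i)^2\leq K\}$ is an ellipsoid. The set
$\{v:\sum_i\omega(v^Tx_i)\leq K\}$, however, need not resemble any ellipsoid.
We compare it with a \emph{random} ellipsoid, determined by a sparse subsample
of the $x_i$. For each $v$, the subsample can be made to avoid all points with
$|v^Tx_i|>1$ at a small cost in relative entropy.

\section{Error Improvement Available from Unlabeled Data}\label{S4}

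We can now state the main result. The assumptions on the exponential family are
spelled out in the appendix, which also contains all proofs.

\begin{theorem}\label{main}
Let $n\geq3$ and let $P$ be any probability measure on $\R^d$.
\begin{itemize}
\item[(a)] For every conditional law $Q$, the supervised estimator
\eqref{median} satisfies
\[
E\,\cR(\hat F,Q)\leq C\Bigl(\inf_{\beta}\cR(F^\beta,Q)+\frac{r_n}{n}\Bigr),
\]
where $C$ is a numerical constant.
\item[(b)] Let $\beta_0$ satisfy $|\beta_0^TX|\leq M$ almost surely; one may
always take $\beta_0=0$ and $M=0$. There is a Gaussian prior on $\beta$,
centered at $\beta_0$ and with $E\,\cR(F^\beta,F^{\beta_0})\leq C_0r_n/n$, such
that, when the labels follow $F^\beta$, every estimator $\hat Q$ satisfies
\[
E\,\cR(\hat Q,F^\beta)\geq c_0\,\frac{r_n}{n}.
\]
The estimator may be randomized and may depend on $P$ and $\beta_0$. The
constants $c_0,C_0>0$ depend only on $M$ and the exponential family.
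\end{itemize}
For logistic regression, both displayed inequalities also hold with
$E\int(\hat p-p)^2dP$ on the left, where $\hat p$ and $p$ are the estimated and
true success probabilities.
\end{theorem}

An unlabeled sample can be simulated from $P$. Hence part (b) applies to
\eqref{DRO} for every $N$, every cost and every rule for choosing $\delta$,
including cross-validation and costs learned from a graph. None of these
choices improves on the worst-case risk of $\hat F$ by more than a constant
factor. In the other direction, the gap can be unbounded.

\begin{theorem}\label{subopt}
Consider logistic regression. There is a numerical constant $c_1>0$ such that,
for every sufficiently large $n$, some finitely supported $P$ on $\R^5$ has the
following property. Let $N>n$, let $\delta\geq0$ be non-random, and let the
cost be $\|x-x'\|_q$ if $y=y'$ and $\infty$ otherwise, where
$1\leq q\leq\infty$. Then any $\tilde\beta$ which solves \eqref{DRO} to within
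$1/n$ satisfies
\[
\sup_\beta\,E\int(p_{\tilde\beta}-p_\beta)^2dP\geq c_1\frac{\log n}{n}.
\]
The same holds if the support constraint is removed from \eqref{DRO}.
\end{theorem}

The radius here may be chosen with knowledge of $P$. The case $\delta=0$ is
maximum likelihood, and the problem without the support constraint is the
supervised counterpart considered in \cite{BK}. On the same $P$, the risk of
$\hat F$ is $O(1/n)$.

\section{Discussion on the Dimension and the Loss}\label{S5}

The quantity $r_n$ measures how well $P$ is captured by a linear subspace.

\begin{lemma}\label{rank}
Every linear subspace $V$ satisfies $r_n\leq\dim V+nP(X\notin V)$, and some
linear subspace satisfies $\dim V+nP(X\notin V)\leq2r_n$.
\end{lemma}

Thus $\hat F$ performs the best linear dimension reduction automatically. Now
suppose that $P$ has a density on a connected real-analytic manifold which
spans $\R^d$. A non-zero linear function is then a non-zero analytic function
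on the manifold, so every proper subspace has probability zero and
$r_n=\min(n,d)$. The dimension of the manifold plays no role. An example is the
curve
\[
X=(1,\cos\theta,\sin\theta,\ldots,\cos k\theta,\sin k\theta),\qquad d=2k+1,
\]
with $\theta$ uniform. For small $\epsilon$, the number of labels needed to
guarantee risk $\epsilon$ is of order $d/\epsilon$, with or without unlabeled
data. So the intrinsic dimension, which enters the discussion of the radius in
\cite{BK}, does not enter the minimax risk.

The experiments in \cite{BK} report the logarithmic loss. In the well-specified
logistic model its excess is
$\int\KL(\mathrm{Ber}(p_\beta)\|\mathrm{Ber}(\hat p))\,dP$, and here a
logarithmic factor does appear.

\begin{proposition}\label{logloss}
Consider well-specified logistic regression with $n\geq4$. For every $P$, the
minimax expected excess logarithmic loss with $P$ known is at least $c_0r_n/n$.
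The supervised estimator \eqref{median}, with its probabilities clipped to
$[1/n,1-1/n]$, has expected excess loss at most $Cr_n\log n/n$. If
$X=(1,\cos\theta,\sin\theta)$ with $\theta$ uniform, the minimax expected
excess loss with $P$ known is at least $\log(n/4)/(4n)$.
\end{proposition}

\section{Conclusions}

For every distribution of the predictors, the minimax Hellinger risk of
logistic regression with unrestricted coefficients is, up to constants, the
expected rank of the labeled predictors divided by their number. It is attained
without unlabeled data, but not always by maximum likelihood or by fixed-radius
SSL-DRO. We leave three questions open: whether the rate can be attained in
polynomial time, whether it can be attained by a supervised estimator which
returns a single coefficient vector, and whether the gain from unlabeled data
is bounded by a constant under the logarithmic loss as well.

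\appendix
\section{Supplementary Material: Technical Details}

\subsection{Assumptions and standard facts}

\textbf{A)} The measure $\mu$ on $\R$ is not concentrated at one point, and
$A(t)=\log\int e^{ty}\mu(dy)$ is finite for all $t\in\R$. In particular, $A$ is
smooth and convex.

\noindent\textbf{B)} The labeled pairs are i.i.d., and unlabeled points are
independent draws from $P$. The laws $Q_x$ on $\R$ are arbitrary unless stated
otherwise.

The letter $C$ denotes a numerical constant which may change from line to line,
and $|\cdot|$ is the Euclidean norm. We use four standard facts.
\begin{itemize}
\item[F1.] Any $j$ open or closed affine halfspaces in $\R^k$ produce at most
$\sum_{i\leq k}\binom ji$ membership patterns. This sum is at most
$\alpha^{-k}e^{\alpha j}$ for every $\alpha\in(0,1]$.
\item[F2.] If a class of functions on $\{1,\ldots,m\}$ contains $0$, has
VC-subgraph dimension at most $k$, where $k\geq1$, and satisfies
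$|f(i)|\leq b_i$, then
$E\sup_f\sum_i\varepsilon_if(i)\leq C(k\sum_ib_i^2)^{1/2}$
\cite[Theorem 2.6.7 and Corollary 2.2.8]{VW}.
\item[F3.] For probability measures $\nu,\nu'$, one has
$E_{\nu'}f\leq\KL(\nu'\|\nu)+\log E_\nu e^f$. In particular, if $\nu$ is
standard Gaussian, the mean of $\nu'$ has squared norm at most
$2\KL(\nu'\|\nu)$.
\item[F4.] For independent bounded processes $f_i$ on a countable index set,
both $E\sup\sum_i(f_i-3Ef_i)$ and $E\sup\sum_i(Ef_i-3f_i)$ are at most
$2E\sup\sum_i(2\varepsilon_i-1)f_i$. Indeed, replace $Ef_i$ by an independent
copy using Jensen's inequality, write $f-3f'=2(f-f')-(f+f')$, and exchange the
two copies at random.
\end{itemize}

\begin{proof}[Proof of Lemma \ref{rank}]
The rank is at most $\dim V$ plus the number of points outside $V$, which gives
the first claim. The increments
$r_{j+1}-r_j=\Pr(X_{j+1}\notin\mathrm{span}(X_1,\ldots,X_j))$ are
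non-increasing, so $r_{n+1}-r_n\leq r_n/n$. For
$V=\mathrm{span}(X_1,\ldots,X_n)$, the mean of $\dim V+nP(V^c)$ is therefore at
most $2r_n$, and some realization of $V$ gives the second claim.
\end{proof}

\subsection{Proof of Proposition \ref{key}}

Discard any $x_i=0$ and identify the span of the rest with $\R^r$; we may
assume $r\geq1$. As there are finitely many sign vectors, it suffices to bound
the supremum over an arbitrary finite set $\mathcal V\ni0$. Choose $\eta>0$
with $\eta|v|^2\leq1$ on $\mathcal V$. Put
\[
s=\lambda/6,\qquad\theta=s^2,\qquad K(v)=\sum_i\omega(v^Tx_i).
\]

\textbf{Step 1: a process with a prescribed envelope.} For $w\in\R^r$, let
$I_i(w)$ be the closed interval with endpoints $0$ and $w^Tx_i$, and define
\[
Z(w)=\max_{v\in\mathcal V}\sum_i\varepsilon_i\,\phi_i(v^Tx_i)\,
\one\{v^Tx_i\in I_i(w)\}.
\]
The $i$-th summand is at most $\min(1,|w^Tx_i|)$ in absolute value. Each
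superlevel set of $\phi_i\one_{I_i(w)}$ is a union of at most five intervals,
so membership of $v^Tx_i$ in it is determined by ten halfspaces in $v$. If the
subgraphs of this class shatter $j$ points, F1 with $\alpha=1/20$ gives
$2^j\leq20^re^{j/2}$, whence $j\leq16r$. By F2, $EZ(w)\leq C\sqrt{rK(w)}$. The
bounded differences inequality gives $Ee^{s(Z(w)-EZ(w))}\leq e^{s^2K(w)/2}$.
Consequently,
\begin{equation}\label{mgf}
E\exp\{sZ(w)-s^2K(w)\}\leq e^{Cr}\qquad\text{for every }w.
\end{equation}

\textbf{Step 2: a reference measure.} For $R\subset\{1,\ldots,m\}$ put
\[
J_R=\eta I+\sum_{i\in R}x_ix_i^T,\qquad\tau_i(R)=x_i^TJ_R^{-1}x_i .
\]
Let $\nu$ be the law of $(R,w)$ when each index belongs to $R$ independently
with probability $\theta$ and, given $R$, $w\sim\mathcal N(0,J_R^{-1})$. Define
the function of the signs
\[
\Xi=\log E_\nu\exp\{sZ(w)-s^2K(w)\}.
\]
By Jensen's inequality and \eqref{mgf}, $E\,\Xi\leq Cr$.

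\textbf{Step 3: a measure for each $v$.} Fix $v\in\mathcal V$, and write
$u_i=v^Tx_i$ and $S=\{i:|u_i|>1\}$. Then $K(v)=|S|+\sum_{i\notin S}u_i^2$. Under
$\nu_v$, let $R$ contain no index of $S$ and each other index independently
with probability $\theta$. Given $R$, let $w\sim\mathcal N(v,J_R^{-1})$. The
chain rule gives
\begin{equation}\label{kl}
\KL(\nu_v\|\nu)=|S|\log\frac1{1-\theta}
+\frac12\Bigl(\eta|v|^2+\theta\sum_{i\notin S}u_i^2\Bigr)
\leq2\theta K(v)+\frac12 .
\end{equation}

If $i\notin R$, then $\tau_i(R\cup\{i\})=\tau_i(R)/(1+\tau_i(R))$. Hence
$\min(1,\tau_i(R))\leq2\tau_i(R\cup\{i\})$ for all $i$ and $R$. For
$i\notin S$ we have
$\theta E_{\nu_v}\tau_i(R\cup\{i\})=E_{\nu_v}[\one\{i\in R\}\tau_i(R)]$, and
always $\sum_{i\in R}\tau_i(R)\leq r$. It follows that
$\sum_{i\notin S}E_{\nu_v}\min(1,\tau_i(R))\leq2r/\theta$. Given $R$, the mean
of $\omega(w^Tx_i)$ is at most $\min(1,u_i^2+\tau_i(R))$. Therefore
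\begin{equation}\label{env}
E_{\nu_v}K(w)\leq K(v)+2r/\theta .
\end{equation}

Given $R$, the variable $w^Tx_i-u_i$ is a non-degenerate centered Gaussian.
Thus $\nu_v(u_i\in I_i(w))=1/2$ whenever $u_i\neq0$. Since $\phi_i(0)=0$, for
every choice of signs
\begin{equation}\label{half}
\sum_i\varepsilon_i\phi_i(u_i)
=2E_{\nu_v}\sum_i\varepsilon_i\phi_i(u_i)\one\{u_i\in I_i(w)\}
\leq2E_{\nu_v}Z(w).
\end{equation}

\textbf{Step 4: conclusion.} By F3, \eqref{kl} and \eqref{env},
\[
E_{\nu_v}Z(w)\leq sE_{\nu_v}K(w)+\frac{\KL(\nu_v\|\nu)+\Xi}{s}
\leq3sK(v)+\frac{2r+1/2+\Xi}{s}.
\]
With \eqref{half}, this yields
$\sum_i\varepsilon_i\phi_i(u_i)-\lambda K(v)\leq12(2r+1/2+\Xi)/\lambda$
simultaneously for all $v\in\mathcal V$. Taking expectations completes the
proof. \qed

\subsection{Proof of Theorem \ref{main}}

Steps 1--4 prove part (a), and Steps 5--7 prove part (b).

Fix $\bar\beta\in\R^d$. In Steps 1--3 we condition on the predictors
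$x_1,\ldots,x_m$ of one block and denote their rank by $r$. Write
$a_i=\bar\beta^Tx_i$ and
\[
f_i(u,y)=uy-A(a_i+u)+A(a_i),\quad
B=\sum_ih^2(Q_{x_i},F_{a_i}),\quad
H(v)=\sum_ih^2(F_{a_i},F_{a_i+v^Tx_i}).
\]
The sum in \eqref{game} at $(\beta,\beta')=(\bar\beta,\bar\beta+v)$ equals
$T(v)=\sum_i\psi(f_i(v^Tx_i,Y_i))$. Let $Y_i'$ be independent copies of the
$Y_i$, and put $\xi_i=Y_i-Y_i'$ and $\bar K(v)=\sum_iE\,\omega(\xi_iv^Tx_i)$.

\textbf{Step 1: two moment bounds.} We claim that
\begin{equation}\label{moments}
ET(v)\leq18B-\tfrac14H(v),\qquad\bar K(v)\leq104H(v)+16B .
\end{equation}
Fix $i$, put $u=v^Tx_i$ and $f=f_i(u,\cdot)$. Let $g,g_0,g_1$ be the square
roots of the densities of $Q_{x_i},F_{a_i},F_{a_i+u}$ with respect to a common
measure. Let $h_0=h(Q_{x_i},F_{a_i})$ and $h_1=h(F_{a_i},F_{a_i+u})$. We have
$g_1=g_0e^{f/2}$, so $\psi(f)=(g_1-g_0)/(g_1+g_0)$ where $g_0>0$. Everywhere,
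\[
g_0^2\psi(f)\leq\tfrac12g_0(g_1-g_0),\qquad|g_0\psi(f)|\leq|g_1-g_0|.
\]
Expanding $g^2=g_0^2+2g_0(g-g_0)+(g-g_0)^2$ and using the Cauchy--Schwarz
inequality,
\[
\int g^2\psi(f)\leq-\tfrac12h_1^2+4h_0h_1+2h_0^2\leq18h_0^2-\tfrac14h_1^2 .
\]
Next, $\omega(f)\leq6.5(e^{f/2}-1)^2$, so $\int g_0^2\omega(f)\leq13h_1^2$.
From $g^2\leq2g_0^2+2(g-g_0)^2$ we get $\int g^2\omega(f)\leq26h_1^2+4h_0^2$.
Finally, $\xi_iu=f(Y_i)-f(Y_i')$ and
$\omega(z-z')\leq2\omega(z)+2\omega(z')$. Summation over $i$ gives
\eqref{moments}.

\textbf{Step 2: fluctuations.} Let $\lambda=1/2500$ and
\[
W=\sup_v\{T(v)-ET(v)-3\lambda\bar K(v)\}.
\]
We claim that $EW\leq Cr$. By continuity and monotone convergence, we may
restrict $v$ to a finite set containing $0$. Put
$\Gamma_i(v)=\psi(f_i(v^Tx_i,Y_i))-\psi(f_i(v^Tx_i,Y_i'))$. Jensen's inequality
gives
\begin{equation}\label{split}
EW\leq E\sup_v\sum_i\{\Gamma_i(v)-\lambda\omega(\xi_iv^Tx_i)\}
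+\lambda E\sup_v\Bigl\{\sum_i\omega(\xi_iv^Tx_i)-3\bar K(v)\Bigr\}.
\end{equation}
The vectors $\xi_ix_i$ have rank at most $r$. The second term in \eqref{split}
is thus at most $Cr$, by F4 and Proposition \ref{key} with $\phi_i=\omega$.

Exchanging $Y_i$ and $Y_i'$ changes the sign of $\Gamma_i$ and preserves
$\omega(\xi_iv^Tx_i)$. So in the first term we may replace $\Gamma_i$ by
$\varepsilon_i\Gamma_i$. Condition on all $Y_i,Y_i'$, and omit the indices with
$\xi_i=0$, which contribute nothing. The function $b_i(t)=f_i(t/\xi_i,Y_i')$ is
concave. With $t=\xi_iv^Tx_i$ we have
$\Gamma_i(v)=\psi(b_i(t)+t)-\psi(b_i(t))$, and since $0<\psi'\leq1$,
\begin{align*}
\Gamma_i(v)={}&\psi(b_i(t)+t)\one\{|t|>1\}-\psi(b_i(t))\one\{|t|>1\}\\
&+\int_0^1\!\!\int_0^1t\,\one\{|t|\leq1,\ \psi'(b_i(t)+st)>z\}\,dz\,ds .
\end{align*}
Each of the first two terms, with its sign, is admissible. Indeed, its
superlevel sets arise from an interval, or the complement of an interval, by
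adding or removing $[-1,1]$. The integrand is admissible for each $(s,z)$.
Indeed, $\{\psi'>z\}$ is an interval, and its preimage under a concave function
consists of at most two intervals. So the integrand equals $t$ on at most two
subintervals of $[-1,1]$ and vanishes elsewhere. Give each of the three terms
one third of the penalty, move the integrals outside the supremum, and apply
Proposition \ref{key} to the vectors $\xi_ix_i$. This proves the claim.

\textbf{Step 3: the error on the sample.} By \eqref{moments} and the choice of
$\lambda$,
\[
T(v)\leq19B+W-\tfrac18H(v)\qquad\text{for all }v.
\]
In particular $\Upsilon(\bar\beta)\leq19B+W$. Let $\hat v=\hat\beta-\bar\beta$.
As $\psi$ is odd, $-T(\hat v)\leq\Upsilon(\hat\beta)\leq\Upsilon(\bar\beta)+1$.
Hence $H(\hat v)\leq8(38B+2W+1)$, and $EH(\hat v)\leq C(B+r)$ if $r\geq1$. If
$r=0$, then $H=0$ and the same bound holds. Put
$\ell_\beta(x)=h^2(F_{\bar\beta^Tx},F_{\beta^Tx})$ and
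$\Delta=\cR(F^{\bar\beta},Q)$. Averaging over the predictors, we obtain
\begin{equation}\label{insample}
\Theta:=E\sum_{i=1}^m\ell_{\hat\beta}(X_i)\leq C(m\Delta+r_n).
\end{equation}

\textbf{Step 4: the median.} We have
$1-h^2(F_a,F_{a+u})=\exp\{A(a+u/2)-A(a)/2-A(a+u)/2\}$. By convexity of $A$, the
distance $h(F_a,F_{a+u})$ is non-decreasing as $u$ moves away from $0$ in
either direction.

Take $V$ from the second part of Lemma \ref{rank}, and let $k=\dim V$. Let
$\bar P$ be the product of $P$ and the uniform law on $[0,1]$, and define
\[
\mathcal E_\beta=\{(x,s)\in V\times[0,1]:\ell_\beta(x)>s\},\qquad
\varphi(x,s)=\Pr\bigl((x,s)\in\mathcal E_{\hat\beta}\bigr).
\]
If $h^2(F_{\bar\beta^Tx},\hat F_x)>s$, monotonicity shows that at least two of
the three independent estimators satisfy $\ell_{\hat\beta_j}(x)>s$. Thus
\begin{equation}\label{two}
E\,\cR(\hat F,F^{\bar\beta})\leq P(X\notin V)+3\int\varphi^2d\bar P .
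\end{equation}

Attach independent uniform variables $s_i$ to the $X_i$ of one block, and let
$N_m(\cdot)$ count the pairs $(X_i,s_i)$ in a set. By \eqref{insample},
$EN_m(\mathcal E_{\hat\beta})\leq\Theta$. Fix a measurable
$G\subset V\times[0,1]$ and $\alpha\in(0,1]$. Whether a given pair lies in
$\mathcal E_\beta$ is determined by two halfspaces in the projection of $\beta$
on $V$. By F1, the sets $\mathcal E_\beta\cap G$ have at most
$\alpha^{-k}e^{2\alpha N_m(G)}$ traces on the sample. Since
$Ee^{(2\varepsilon_i-1)/2}\leq1$, the expected maximum of
$\sum_{i\in I}(2\varepsilon_i-1)$ over a family of index sets $I$ is at most
twice the logarithm of the size of the family. So F4 gives
\[
E\sup_{\beta\in\mathbb Q^d}
\{m\bar P(\mathcal E_\beta\cap G)-3N_m(\mathcal E_\beta\cap G)\}
\leq4k\log(1/\alpha)+8\alpha m\bar P(G).
\]
Evaluating at $\hat\beta$, we find
\[
m\int_G\varphi\,d\bar P\leq3\Theta+4k\log(1/\alpha)+8\alpha m\bar P(G).
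\]
For $j\geq1$, apply this to $G_j=\{2^{-j}<\varphi\leq2^{1-j}\}$ with
$\alpha=2^{-j-4}$. The result is
$m\bar P(G_j)\leq3\cdot2^{j+1}(\Theta+(j+4)k)$. Therefore
\[
\int\varphi^2d\bar P\leq\sum_{j\geq1}4^{1-j}\bar P(G_j)
\leq\frac{24(\Theta+6k)}{m}.
\]
Since $m\geq n/5$, \eqref{insample}, \eqref{two} and Lemma \ref{rank} give
$E\,\cR(\hat F,F^{\bar\beta})\leq C(\Delta+r_n/n)$. Part (a) follows from
$\cR(\hat F,Q)\leq2\cR(\hat F,F^{\bar\beta})+2\Delta$, as $\bar\beta$ was
arbitrary. Its version for probabilities follows because the squared total
variation distance is at most $2h^2$.

\textbf{Step 5: the covariance of the prior.} Part (b) is trivial if $r_n=0$,
so assume $r_n>0$. Let $\bar n\geq n$ be a real number, to be fixed in Step 7.
We claim that there is a positive definite $\Sigma$ such that
$Z=\Sigma^{1/2}X$ satisfies
\begin{equation}\label{scatter}
\bar n\,E\frac{ZZ^T}{1+|Z|^2}\preceq I,\qquad
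\frac{r_n}{4\bar n}\leq\rho:=E\frac{|Z|^2}{1+|Z|^2}\leq\frac{2r_n}{n}.
\end{equation}
For $\epsilon>0$, consider the function of a positive definite matrix
\[
\Phi_\epsilon(\Sigma)=\bar n\,E\log\frac{1+X^T\Sigma X}{1+|X|^2}
-\log\det\Sigma+\epsilon\,\mathrm{tr}\,\Sigma .
\]
The integrand and its derivative in $\Sigma$ are bounded in $X$, locally
uniformly in $\Sigma$. Let $\sigma$ be the smaller of $1$ and the least
eigenvalue of $\Sigma$. The first term is at least
$\bar nE\log\{(1+\sigma|X|^2)/(1+|X|^2)\}$, which is $o(\log(1/\sigma))$ as
$\sigma\to0$ by dominated convergence. Hence $\Phi_\epsilon\to\infty$ whenever
an eigenvalue tends to $0$ or $\infty$, and a minimizer $\Sigma_\epsilon$
exists. Its first order condition reads
\[
\bar n\,E\frac{ZZ^T}{1+|Z|^2}=I-\epsilon\Sigma_\epsilon .
\]
This gives the matrix inequality in \eqref{scatter}. For any subspace $V$, the
part of the left side coming from $\{X\in V\}$ has rank at most $\dim V$ and is
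at most $I$. Taking traces, $\rho\leq\dim V/\bar n+P(X\notin V)$, and Lemma
\ref{rank} gives the upper bound on $\rho$.

For the lower bound, write $\rho_\epsilon$ for the value of $\rho$ at
$\Sigma_\epsilon$. Let $V_\epsilon$ be spanned by the eigenvectors of
$\Sigma_\epsilon$ with eigenvalue at most $1/(2\epsilon)$. The first order
condition gives $\dim V_\epsilon\leq2\bar n\rho_\epsilon$. Also
$|Z|^2\geq\mathrm{dist}(X,V_\epsilon)^2/(2\epsilon)$. Along some sequence
$\epsilon\to0$, the $V_\epsilon$ have a fixed dimension and converge to a
subspace $V$. Fatou's lemma then gives $\liminf\rho_\epsilon\geq P(X\notin V)$.
Thus
\[
3\bar n\liminf\rho_\epsilon\geq\dim V+\bar nP(X\notin V)\geq r_n,
\]
and \eqref{scatter} holds for a small $\epsilon$ in this sequence.

The prior is $\beta=\beta_0+\Sigma^{1/2}g$, where now $g\sim\mathcal N(0,I)$.
Then $\beta^Tx=a+g^Tz$, where $z=\Sigma^{1/2}x$ and $a=\beta_0^Tx\in[-M,M]$.
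Below, $C_1,C_2,\ldots$ and $\kappa$ are positive constants which depend only
on $M$ and the family. For $|a|\leq M$, smoothness of $A$ gives
\begin{equation}\label{local}
h^2(F_{a+u},F_a)\leq C_1\omega(u),\qquad
\KL(F_{a+u}\|F_a)\leq C_1u^2\quad\text{if }|u|\leq1 .
\end{equation}
Since $E\,\omega(g^TZ)\leq E\min(1,|Z|^2)\leq2\rho$, we have
$E\,\cR(F^\beta,F^{\beta_0})\leq2C_1\rho\leq4C_1r_n/n$, as required.

\textbf{Step 6: the labels say little about $g$.} We show that
\begin{equation}\label{info}
E\bigl|E[g\mid\cD_n]\bigr|^2\leq C_2\,n\rho .
\end{equation}
Let $S=\{i\leq n:|g^TZ_i|>1\}$, so that $E|S|\leq2n\rho$. Let $O_i=Y_i$ for
$i\notin S$, and let $O_i$ be an erasure symbol for $i\in S$. Write
$\mathcal O=(X_i,O_i)_{i\leq n}$, and let $\mathcal K$ be the relative entropy
of the conditional law of $g$ given $\mathcal O$ with respect to
$\mathcal N(0,I)$.

Given $X_i$, the event $\{i\in S\}$ has probability at most
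$\min(1,3|Z_i|^4)$. The entropy of an event of probability $\alpha$ is at most
$2\sqrt\alpha$. By the chain rule and \eqref{local}, the mutual information of
$g$ and $O_i$ for this value of $X_i$ is at most $(4+C_1)\min(1,|Z_i|^2)$. The
$O_i$ are independent given $g$ and the predictors, so the information is
subadditive and $E\mathcal K\leq2(4+C_1)n\rho$.

Let $\Pi$ be the orthogonal projection on the span of $\{Z_i:i\in S\}$, which
is a function of $\mathcal O$. Given $(\mathcal O,\Pi g)$, the erased labels
are independent of $g$. Hence
\[
E\bigl|E[g\mid\cD_n]\bigr|^2\leq
E|\Pi g|^2+E\bigl|E[(I-\Pi)g\mid\mathcal O,\Pi g]\bigr|^2 .
\]
Conditionally on $\mathcal O$, F3 with $f=|\Pi g|^2/4$ bounds the first term by
$4\mathcal K+2|S|$. The chain rule for relative entropy and the second part of
F3 bound the second term by $2\mathcal K$. This proves \eqref{info}.

\textbf{Step 7: the Bayes risk.} Choose $y_0$ such that
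$\pi(t)=F_t((y_0,\infty))$ lies in $(0,1)$. Then $\pi$ is smooth, and
$\pi'(t)$, being the covariance of $Y$ and $\one\{Y>y_0\}$ under $F_t$, is
positive. Put $\pi_g(x)=\pi(a+g^Tz)$; in the logistic case this is
$p_\beta(x)$. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to
$L^2(P)$. Since $(\hat Q_x((y_0,\infty))-\pi_g(x))^2\leq2h^2(\hat Q_x,F_x^\beta)$,
it suffices to bound $E\|\hat\pi-\pi_g\|^2$ from below for the Bayes estimator
$\hat\pi=E[\pi_g\mid\cD_n]$.

We test against $s_g(x)=g^Tz/\sqrt{1+|z|^2}$, for which $E\|s_g\|^2=\rho$. For
$|a|\leq M$, the product $(\pi(a+u)-\pi(a))u$ is at least a positive constant
times $|u|\min(1,|u|)$. Also $|g^Tz|\geq|z|$ with probability greater than
$0.3$, and $\min(1,|z|)\geq|z|/\sqrt{1+|z|^2}$. Consequently,
\[
E\langle\pi_g-\pi_0,s_g\rangle\geq\kappa\rho .
\]
On the other hand, $\langle\hat\pi-\pi_0,s_g\rangle=g^Tb$, where
\[
b=\int(\hat\pi-\pi_0)(x)\frac{z}{\sqrt{1+|z|^2}}\,P(dx)
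\]
is a function of $\cD_n$. The matrix inequality in \eqref{scatter} gives
$|b|^2\leq\|\hat\pi-\pi_0\|^2/\bar n$. By Jensen's inequality and
\eqref{local}, $E\|\hat\pi-\pi_0\|^2\leq E\|\pi_g-\pi_0\|^2\leq4C_1\rho$. So
\eqref{info} yields
\[
E[g^Tb]=E\bigl[E[g\mid\cD_n]^Tb\bigr]\leq2\sqrt{C_1C_2\,n/\bar n}\ \rho .
\]
Take $\bar n=n\max(1,16C_1C_2/\kappa^2)$. Then
$E\langle\pi_g-\hat\pi,s_g\rangle\geq\kappa\rho/2$. The Cauchy--Schwarz
inequality and \eqref{scatter} give
\[
E\|\hat\pi-\pi_g\|^2\geq\frac{\kappa^2\rho}{4}\geq\frac{\kappa^2r_n}{16\bar n}.
\]
This proves part (b), including its version for probabilities. \qed

\subsection{Proof of Theorem \ref{subopt}}

\textbf{Step 1: the distribution.} Put
\[
k=\lfloor\sqrt n\rfloor,\quad\gamma=1-\cos\frac{2\pi}{k},\quad
L=\frac{\log n}{4},\quad t=\frac L\gamma,\quad
\epsilon=\frac1t\sqrt{\frac Ln},\quad\delta_0=\frac1{4nt}.
\]
Let $\zeta$ be uniform on the vertices of a regular $k$-gon inscribed in the
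unit circle of $\R^2$. Let $P$ be the equal mixture of seven components. Five
are the atoms $\epsilon e_1$, $\epsilon e_2$, $e_4$, $e_5$ and
$(\delta_0/2)e_5$. The other two are the laws of
\[
U(\zeta)=(\zeta,-1,-\log n,0),\qquad
U'(\zeta)=2\log n\cdot\bigl((1-\gamma)\zeta,-1,-1,0\bigr).
\]
Let $\mathcal L(\beta)$ be the objective in \eqref{DRO}, with or without the
support constraint. The law $P_n$ is feasible and the loss is
$\|\beta\|_1$-Lipschitz in $x$ for $\|\cdot\|_q$. Therefore
\begin{equation}\label{sandwich}
E_{P_n}l(X,Y,\beta)\leq\mathcal L(\beta)
\leq E_{P_n}l(X,Y,\beta)+\delta\|\beta\|_1 .
\end{equation}

\textbf{Step 2: the case $\delta>\delta_0$.} Let the true vector be
$(2/\delta_0)e_5$, so that the true score at $(\delta_0/2)e_5$ is $1$. With
probability at least $1/7-o(1)$, the point $e_5$ is among the unlabeled data
and $(\delta_0/2)e_5$ occurs in $\cD_n$ with label $0$. The adversary can then
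move mass $\delta_0\leq1/n$ from that observation to $(e_5,0)$. Writing
$\tilde\beta_5$ for the last coordinate of $\tilde\beta$, we get
\[
\delta_0\tilde\beta_5\leq\mathcal L(\tilde\beta)
\leq\mathcal L(0)+1/n=\log2+1/n\leq1 .
\]
The fitted score at $(\delta_0/2)e_5$ is then at most $1/2$, so the risk is
bounded below by a numerical constant.

\textbf{Step 3: the case $\delta\leq\delta_0$; a vector of high likelihood.}
Let the true vector be $e_4$, and let $\Lambda(v)$ be the log-likelihood ratio
of $e_4+v$ against $e_4$. Points of types $U$ and $U'$ have label $1$ with
probabilities $1/(n+1)$ and $1/(n^2+1)$. With probability tending to
$e^{-1/7}/7$, the labeled sample has all of the following properties:
\begin{itemize}
\item exactly one observation of these two types has label $1$, and it is of
type $U$, say $U(\zeta_0)$;
\item every $U'(\zeta)$ occurs, and no $U(\zeta)$ occurs more than $\sqrt n$
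times.
\end{itemize}
We work on this event. Let $v^\circ=(t\zeta_0,(1-\gamma)t,0,0)$. Adding
$v^\circ$ raises the score at $U(\zeta_0)$ by $L$ and raises no other score of
type $U$ or $U'$. The observation with label $1$ contributes $L-o(1)$ to
$\Lambda(v^\circ)$. The other copies of $U(\zeta_0)$ cost at most
$\sqrt n\,e^L/n=o(1)$. The scores at $\epsilon e_1$ and $\epsilon e_2$ move from
$0$ by at most $\sqrt{L/n}$, which costs at most $L/8+O_p(\sqrt L)$. So
$\Lambda(v^\circ)\geq3L/4$ outside an event of probability $o(1)$. As
$n\delta\|e_4+v^\circ\|_1\leq4nt\delta_0=1$, \eqref{sandwich} gives
\begin{equation}\label{high}
\Lambda(\tilde\beta-e_4)\geq3L/4-2 .
\end{equation}

\textbf{Step 4: accurate vectors have low likelihood.} Let $\kappa\in(0,1)$ and
$v=(w,b,s,s')$, with $w\in\R^2$. Suppose that
\begin{equation}\label{accurate}
\int(p_{e_4+v}-p_{e_4})^2dP\leq\kappa^2L/n .
\end{equation}
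The atoms $\epsilon e_1,\epsilon e_2,e_4$ force
$\epsilon|w|+|s|\leq C\kappa\sqrt{L/n}$ for large $n$. Hence
$\gamma|w|\leq C\kappa L$ and $|s|\log n=o(1)$.

Put $z=(1-\gamma)w^T\zeta_0-b-1-s$. Under $e_4+v$, the score at $U'(\zeta_0)$
is $2z\log n$, and the score at $U(\zeta_0)$ has changed by
\[
w^T\zeta_0-b-s\log n\leq z+C\kappa L+2 .
\]
So the observation with label $1$ contributes at most $z_++C\kappa L+2$ to
$\Lambda(v)$. Each remaining observation of type $U$ or $U'$ contributes at
most $1/n$ minus its loss under $e_4+v$. One of them is $U'(\zeta_0)$, whose
loss is at least $z_+$. Together they contribute at most $1-z_+$. The
contribution of the five atoms is bounded, uniformly in $v$, by the sum of five
maximized binomial log-likelihood ratios with fixed success probabilities in
$(0,1)$. This sum is $O_p(1)$.

Altogether $\Lambda(v)\leq C\kappa L+O_p(1)$, uniformly over all $v$ satisfying
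\eqref{accurate}. For a small numerical $\kappa$, comparison with \eqref{high}
shows that $v=\tilde\beta-e_4$ violates \eqref{accurate} with probability at
least $e^{-1/7}/7-o(1)$. None of the error terms depends on $N$, $q$ or
$\delta$. \qed

\subsection{Proof of Proposition \ref{logloss}}

The first claim follows from Theorem \ref{main}(b) and $\KL\geq2h^2$.

Clipping moves a prediction by at most $1/n$ in $h^2$, and leaves the
prediction at $x=0$ unchanged. Since $P(X\neq0)=r_1\leq r_n$, the clipped
estimator still has Hellinger risk at most $Cr_n/n$. When $dF/dF'\leq n$, one
has $\KL(F\|F')\leq(4+2\log n)h^2(F,F')$ \cite{BM}. This gives the second
claim.

For the last claim, divide the circle into $n$ equal arcs and choose $\beta_j$
whose score is positive exactly on the interior of the $j$-th arc. Put the
uniform prior on $\{s\beta_j\}_{j\leq n}$. The Bayes excess loss is the
conditional entropy of a new label given its predictor and $\cD_n$, minus its
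conditional entropy given its predictor and $\beta$. As $s\to\infty$, dominated
convergence shows that this tends to the first entropy in the noiseless
problem, where the label indicates a uniformly chosen arc.

Let $J$ be the number of arcs which contain no labeled point. Given the labeled
predictors, with probability $(J/n)^2$ both the chosen arc and the arc of the
new point are among these. In that case all observed labels are $0$ and the
new label has posterior probability $1/J$ of being $1$, so its entropy is at
least $(\log J)/J$. The limit is therefore at least $E[J\log J]/n^2$. Since
$EJ=n(1-1/n)^n\geq n/4$, Jensen's inequality bounds it below by
$\log(n/4)/(4n)$. \qed

\end{document}
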